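# Automatic compactness and strong convergence of splitting algorithms for operators of pseudocontractive and accretive types

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Let $E$ be a real uniformly convex and uniformly smooth Banach space whose duality mapping $j_p$ is weakly sequentially continuous for some $p\neq2$, such as $\ell^p$. We prove three compactness theorems. A nonexpansive mapping of $E$ that sends some ball into a smaller concentric ball is condensing. An $m$-accretive operator with nonmeagre range is proper on bounded sets. If $E$ is $q$-uniformly smooth with $q<p$, the same is true of every nonconstant inverse strongly accretive operator of order $q$ on a nonexpansive retract. Consequently, in $\ell^p$ with $p>2$, the splitting algorithm of Luo, Tan and Li with summable inertial terms converges in norm without a viscosity term, apart from one degenerate case. An explicit example shows that norm convergence can fail in that case.

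**KEYWORDS** Accretive operator; strict pseudocontraction; condensing mapping; strong convergence; Banach space

**MSC** 47H06; 47H08; 47H09; 47J25

## 1. Introduction

Throughout, $E$ is a real smooth Banach space. For $s>1$, the duality mapping $j_s:E\to E^*$ is determined by $\langle x,j_sx\rangle=\|x\|^s$ and $\|j_sx\|=\|x\|^{s-1}$. Thus $j_px=\|x\|^{p-q}j_qx$ for $x\ne0$. Fix $q>1$ and $U\subset E$. An operator $B:U\to E$ is $\alpha$-inverse strongly accretive (of order $q$) if $\alpha>0$ and

$$\langle Bx-By,j_q(x-y)\rangle\ge\alpha\|Bx-By\|^q,\quad\forall\,x,y\in U.$$

A mapping $T$ is a $\kappa$-strict pseudocontraction if $I-T$ is $\kappa$-inverse strongly accretive. A set-valued operator $A$ is $m$-accretive if $\langle f-g,j_q(x-y)\rangle\ge0$ whenever $f\in Ax$ and $g\in Ay$, and $I+\gamma A$ is onto for every $\gamma>0$. Its resolvents $J^A_\gamma=(I+\gamma A)^{-1}$ are nonexpansive.

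We call $A$ *proper on bounded sets* if a bounded sequence $\{x_n\}$ has a norm convergent subsequence whenever some choice of $f_n\in Ax_n$ converges in norm. For $A=I-T$, this says that $T$ is demicompact.

Luo, Tan and Li [1], building on Qin, Cho and Yao [2], studied splitting algorithms for finding a point of $\mathrm{Fix}(T)\cap(A+B)^{-1}(0)$. Their basic algorithm is designed to converge weakly, and a viscosity term is added to obtain strong convergence. In Hilbert spaces some such modification is necessary, by the examples of Genel and Lindenstrauss [3], Güler [4] and Hundal [5]. The known strong convergence theorems for unmodified iterations need extra assumptions, such as oddness [6], a convergence condition [7], or demicompactness [8,9].

Two features of [1] suggest looking at this again. Its weak convergence theorem assumes Opial's condition, and its one non-Hilbertian example is set in $\ell^3$. It also assumes that the common domain of the operators is a sunny nonexpansive retract, which is a strong restriction outside Hilbert spaces. We therefore ask:

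*Under these hypotheses, can the basic algorithm fail to converge in norm in $\ell^3$?*

With summable inertial terms, it can fail only if $T$ is the identity and $B$ is constant on the common domain, and the range of $A$ is meagre. In that case it can indeed fail. The reason is that the geometry of $\ell^p$, $p\neq2$, supplies compactness that is usually assumed. For instance, every nonexpansive mapping of $\ell^p$ with bounded range is condensing, so its Mann iteration converges in norm. In $\ell^2$ this is false.

The closest earlier work known to us is the study of nonexpansive retracts by Beauzamy and Maurey [10] and by Davis and Enflo [11]. Our finite-dimensional Lemma 2.5 comes from their ideas, and we include a proof. The new step is to apply it to limits of compressions of a nonlinear mapping along weakly null sequences. A different rigidity phenomenon, in which locally compact accretive mappings on certain spaces must be constant, appears in [12].

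Section 2 collects the tools. Section 3 contains the compactness and convergence theorems. Section 4 gives examples concerning the hypotheses, and Section 5 concludes.

## 2. Preliminaries

We say that $E$ is of *class $\mathcal W_p$*, where $1<p<\infty$, if it is uniformly convex and uniformly smooth and $x_n\rightharpoonup x$ implies $j_px_n\rightharpoonup j_px$. Examples are $\ell^p$, its closed subspaces, and the Bergman spaces $A^p$. In these spaces a weakly convergent sequence converges pointwise, and hence so does the bounded sequence $|x_n|^{p-2}x_n$. The space $\ell^p$ is $\min\{p,2\}$-uniformly smooth.

In a uniformly smooth space, $j_p$ is uniformly continuous on bounded sets. We use uniform convexity in the following form. Suppose that $\limsup\|a_n\|\le R$, $\limsup\|b_n\|\le R$ and $\|t_na_n+(1-t_n)b_n\|\to R$, where $\{t_n\}$ lies in a compact subinterval of $(0,1)$. Then $a_n-b_n\to0$.

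The Hausdorff measure of noncompactness $\chi(K)$ of a bounded set $K$ is the infimum of all $r$ such that finitely many balls of radius $r$ cover $K$. A continuous mapping $N$ is *condensing* if $\chi(N(K))<\chi(K)$ for every bounded $K$ with $\chi(K)>0$.

**Lemma 2.1 ([13]):** *If $E$ is $q$-uniformly smooth, there is $\nu_q>0$ such that $\|x+y\|^q\le\|x\|^q+q\langle y,j_qx\rangle+\nu_q\|y\|^q$. Hence an $\alpha$-inverse strongly accretive $B$ satisfies, for $\gamma>0$,*

$$\|(I-\gamma B)x-(I-\gamma B)y\|^q\le\|x-y\|^q-\gamma(\alpha q-\nu_q\gamma^{q-1})\|Bx-By\|^q.\tag{1}$$

The next two lemmas are standard; see, for example, [14] for (2).

**Lemma 2.2:** *Let $E$ be of class $\mathcal W_p$. Then $E^*$ is of class $\mathcal W_{p'}$, where $1/p+1/p'=1$. If $d_n\rightharpoonup0$, then*

$$\|x+d_n\|^p-\|d_n\|^p\to\|x\|^p,\tag{2}$$

*uniformly for $x$ in compact sets. If $N:E\to E$ is nonexpansive, $x_n\rightharpoonup x$ and $x_n-Nx_n\to0$, then $Nx=x$.*

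**Proof:** The duality mapping of $E^*$ with exponent $p'$ is $j_p^{-1}$. If $f_n\rightharpoonup f$, every weak subsequential limit $x$ of the bounded sequence $j_p^{-1}f_n$ satisfies $j_px=f$. This proves the first claim.

The left side of (2) equals $p\int_0^1\langle x,j_p(d_n+tx)\rangle\,dt$, which tends to $\|x\|^p$. Uniformity follows from equicontinuity in $x$. Finally, $\|x_n-Nx\|\le\|x_n-x\|+o(1)$, so (2) gives $Nx=x$. ■

**Lemma 2.3:** *Let $E$ be of class $\mathcal W_p$ and let $K\subset E$ be nonempty and bounded. Then $\chi(K)$ is the supremum of $\lim\|x_n-x\|$ over all sequences $x_n\rightharpoonup x$ in $K$ for which this limit exists.*

**Proof:** If finitely many balls of radius $r$ cover $K$, a subsequence of $\{x_n\}$ lies in one of them. Then (2) gives $\lim\|x_n-x\|\le r$.

Conversely, let $0<r<\chi(K)$. Then $K$ does not lie within distance $r$ of any compact set. So we can choose $x_{n+1}\in K$ at distance greater than $r$ from $\mathrm{conv}\{x_1,\dots,x_n\}$. A weak subsequential limit $x$ belongs to the closed convex hull of the sequence, and hence $\liminf\|x_n-x\|\ge r$. ■

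**Lemma 2.4 ([15, Theorem 18.8]):** *A closed convex subset of $\mathbb R^k$ with nonempty interior is the intersection of its supporting half-spaces at those boundary points where the supporting half-space is unique.*

**Lemma 2.5 (cf. [10,11]):** *Let $1<p<\infty$, $p\ne2$ and $a>0$. If a nonexpansive mapping $N:\ell_p^k\to\ell_p^k$ fixes $0,ae_1,\dots,ae_k$, then it fixes $(a/2,\dots,a/2)$.*

**Proof:** The set $Z=\mathrm{Fix}(N)$ is closed and convex, and it has nonempty interior. Let $z$ be a boundary point with a unique supporting half-space $\{y:f(y)\le f(z)\}$. Then $f(w)<0$ implies $z+tw\in Z$ for all small $t>0$. We show that $f$ has at most two nonzero coordinates.

Fix $b$ with $f(b)>0$. The vectors $(I-N)(z+tb)$, $t>0$, are nonzero. Let $v$ be a cluster point of their normalizations as $t\downarrow0$.

If $f(y)>f(b)$, then $z+t(b-y)\in Z$ for small $t$, so accretivity of $I-N$ gives $\langle v,j_py\rangle\ge0$. By homogeneity and continuity, this holds whenever $f(y)\ge0$. Therefore

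$$\langle v,j_py\rangle=0,\quad\forall\,y\in\ker f.$$

If $f_i=0$, the choice $y=e_i$ gives $v_i=0$. If $f_i\neq0$, put $g_i=e_i/f_i$. The choices $y=g_i-g_l$ show that $\lambda=\langle v,j_pg_i\rangle$ does not depend on $i$. Since $v\ne0$, we have $\lambda\neq0$. If $f$ had three nonzero coordinates, the choice $y=g_i+g_l-2g_m$ would give $(2-2^{p-1})\lambda=0$, which is impossible.

It follows that $f(a/2,\dots,a/2)$ is the average of the values of $f$ at two of the points $0,ae_1,\dots,ae_k$. It is therefore at most $f(z)$, and Lemma 2.4 finishes the proof. ■

## 3. Main results

The following condition is in force throughout this section.

**Condition 3.1:** $E$ is of class $\mathcal W_p$ for some $p\ne2$.

Our key lemma says that a nonexpansive mapping which almost preserves weakly null perturbations of one size also almost preserves perturbations of arbitrarily large size.

**Lemma 3.1:** *Let $N:E\to E$ be nonexpansive, let $a>0$, and let $\{x_m\}$ be bounded. For each $m$, let $\{d_{m,n}\}_n$ and $\{d'_{m,n}\}_n$ be weakly null sequences such that the numbers*

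$$\big|\|d_{m,n}\|-a\big|,\qquad\big|\|d'_{m,n}\|-a\big|,\qquad\|N(x_m+d_{m,n})-Nx_m-d'_{m,n}\|$$

*are at most $1/m$ for all $n$. Fix $k\ge1$ and put $R=ak^{1/p}/2$. Then there are sets $I_m$ of $k$ indices such that*

$$y_m=\frac12\sum_{n\in I_m}d_{m,n},\qquad y_m'=\frac12\sum_{n\in I_m}d'_{m,n}$$

*satisfy $\|y_m\|\to R$ and*

$$\|x_m+y_m\|^p-\|x_m\|^p\to R^p,\qquad\|Nx_m+y'_m\|^p-\|Nx_m\|^p\to R^p,\tag{3}$$

$$N(x_m+y_m)-Nx_m-y_m'\to0.\tag{4}$$

**Proof:** *Step 1.* We choose the indices. Given $m$ and $I_m=\{n_1<\dots<n_k\}$, put $u_i=d_{m,n_i}/a$ and $u_i'=d'_{m,n_i}/a$. Define linear maps $L_m,L'_m:\ell_p^k\to E$ and $P_m:E\to\ell_p^k$ by

$$L_m\xi=\sum_i\xi_iu_i,\qquad L_m'\xi=\sum_i\xi_iu'_i,\qquad P_mz=\big(\langle z,j_pu_i'\rangle\big)_{i=1}^k.$$

For fixed $m$, the sequences $d_{m,n}$, $d'_{m,n}$ and $j_pd'_{m,n}$ are weakly null. Choose $n_1,\dots,n_k$ one after another, applying (2) in $E$ and in $E^*$ at each stage, with errors that tend to zero as $m\to\infty$. Uniformly for $\xi$ in bounded sets, we obtain

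$$\|L_m\xi\|\to\|\xi\|_p,\qquad\|L'_m\xi\|\to\|\xi\|_p,\qquad\Big\|\sum_i\xi_ij_pu_i'\Big\|\to\|\xi\|_{p'},$$

$$\|x_m+L_m\xi\|^p-\|x_m\|^p\to\|\xi\|_p^p,\qquad\|Nx_m+L'_m\xi\|^p-\|Nx_m\|^p\to\|\xi\|_p^p.$$

We also arrange that $\langle u_i',j_pu_l'\rangle\to0$ for $i\neq l$. Thus $\|L_m\|\to1$, $\|P_m\|\to1$ and $P_mL_m'\to I$.

Let $\zeta=(a/2,\dots,a/2)$. Then $\|\zeta\|_p=R$, $y_m=L_m\zeta$ and $y_m'=L_m'\zeta$. This proves every assertion except (4).

*Step 2.* We prove (4). Define $N_m:\ell_p^k\to\ell_p^k$ by

$$N_m\xi=P_m\big(N(x_m+L_m\xi)-Nx_m\big).$$

The Lipschitz constant of $N_m$ is at most $1+o(1)$. Moreover, $N_m0=0$ and $N_m(ae_i)\to ae_i$. By the Arzelà–Ascoli theorem, every subsequence has a further subsequence that converges locally uniformly to a nonexpansive mapping fixing $0,ae_1,\dots,ae_k$. Lemma 2.5 therefore gives $N_m\zeta\to\zeta$.

Put $v_m=N(x_m+y_m)-Nx_m$. We have $\limsup\|v_m\|\le R$ and $\|y_m'\|\to R$. Since $P_m(v_m+y_m')\to2\zeta$, we also have $\|v_m+y_m'\|\to2R$. Uniform convexity yields $v_m-y_m'\to0$. ■

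**Lemma 3.2:** *Let $N:E\to E$ be nonexpansive. Suppose that $x_n\rightharpoonup\bar x$, $\|x_n-\bar x\|\to a>0$ and $x_n-Nx_n\to0$. Then $N\bar x=\bar x$, and for arbitrarily large $R$ there is a sequence $\{y_m\}$ with*

$$y_m\rightharpoonup0,\qquad\|y_m\|\to R,\qquad(I-N)(\bar x+y_m)\to0.\tag{5}$$

**Proof:** Lemma 2.2 gives $N\bar x=\bar x$. Apply Lemma 3.1 with every base point equal to $\bar x$ and with $d_{m,n}=d'_{m,n}=x_{l_m+n}-\bar x$, where $l_m\to\infty$ fast enough. Since $k$ is fixed, $y_m\rightharpoonup0$. ■

**Theorem 3.1:** *Let $N:E\to E$ be nonexpansive. If $N$ maps some closed ball into a concentric ball of smaller radius, then $N$ is condensing.*

**Proof:** After a translation, the centre is $0$. Let the radii be $r_0$ and $r_0-c$, where $c>0$. Comparing $x$ with $r_0x/\|x\|$ gives

$$\|Nx\|\le\|x\|-c\quad\text{whenever }\|x\|\ge r_0.\tag{6}$$

Suppose that $K$ is bounded and $\chi(N(K))\ge\chi(K)=a>0$. Let $0<\varepsilon<a$. By Lemma 2.3, and after passing to a subsequence, there are $z_n\in K$ with

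$$z_n\rightharpoonup x,\quad Nz_n\rightharpoonup x',\quad\|z_n-x\|\to a'\le a,\quad\|Nz_n-x'\|\to b>a-\varepsilon.$$

By (2),

$$b^p+\|x'-Nx\|^p=\lim\|Nz_n-Nx\|^p\le(a')^p\le a^p.$$

As $\varepsilon\to0$, both $a'$ and $b$ tend to $a$, and $\|x'-Nx\|\to0$. Hence tails of the sequences $z_n-x$ and $Nz_n-x'$, for suitably small values of $\varepsilon$, satisfy the hypotheses of Lemma 3.1. The base points $x_m$ lie in the weak closure of $K$, so $\|x_m\|\le C$ for some $C$.

Take $k$ so large that $R>r_0$. By (3) and (4),

$$\liminf\|N(x_m+y_m)\|\ge R,\qquad R\le\liminf\|x_m+y_m\|\le(C^p+R^p)^{1/p}.$$

Now (6) gives $R\le(C^p+R^p)^{1/p}-c$. This is false for large $R$, because $p>1$. ■

**Corollary 3.1:** *Let $N$ be as in Theorem 3.1; for example, let $N:E\to E$ be nonexpansive with bounded range. Then $\mathrm{Fix}(N)$ is nonempty and compact, and every orbit $\{N^nx\}$ is relatively compact. If $\lambda_n\in[0,1]$ and $\sum\lambda_n(1-\lambda_n)=\infty$, the Mann iteration $x_{n+1}=(1-\lambda_n)x_n+\lambda_nNx_n$ converges in norm to a fixed point.*

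**Proof:** A nonexpansive self-mapping of a closed ball in a uniformly convex space has a fixed point [16]. Thus orbits and Mann sequences are bounded, and $\mathrm{Fix}(N)$ is bounded by (6). The condition on $\{\lambda_n\}$ gives $x_n-Nx_n\to0$ by Groetsch's theorem [17].

Each of the sets $K=\mathrm{Fix}(N)$, $\{N^nx\}$ and $\{x_n\}$ therefore satisfies $\chi(N(K))=\chi(K)$, so it is relatively compact. A norm cluster point of $\{x_n\}$ is a fixed point, and the distance from $x_n$ to it is nonincreasing. ■

We turn to accretive operators. Their domains may be arbitrary.

**Theorem 3.2:** *An $m$-accretive operator $A$ in $E$ either is proper on bounded sets or has meagre range. In particular, $A$ is proper on bounded sets whenever its range has an interior point.*

**Proof:** Suppose that $A$ is not proper on bounded sets. After subtracting a constant from $A$ and passing to a subsequence, there are $f_n\in Ax_n$ with $f_n\to0$, $x_n\rightharpoonup\bar x$ and $\|x_n-\bar x\|\to a>0$.

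The resolvent $N=J_1^A$ satisfies $\|x_n-Nx_n\|\le\|f_n\|$. For arbitrarily large $R$, take $\{y_m\}$ as in (5), and put $g_m=(I-N)(\bar x+y_m)$. Then

$$g_m\to0,\qquad g_m\in A(\bar x+y_m-g_m).$$

Suppose also that the range is not meagre. Then, for some $C>0$, the closure of $\bigcup\{Az:\|z-\bar x\|\le C\}$ contains a closed ball with centre $h$ and radius $\eta>0$. None of $C,h,\eta$ depends on $R$.

Put $u_m=y_m/\|y_m\|$. Choose $h_m\in Az_m$ with $\|z_m-\bar x\|\le C$ and $h_m-h-\eta u_m\to0$. Accretivity gives

$$\langle h_m-g_m,j_p(u_m+w_m)\rangle\le0,\qquad w_m=\frac{\bar x-g_m-z_m}{\|y_m\|},$$

and $\|w_m\|\le2C/R$ for large $m$. Since $j_pu_m\rightharpoonup0$, we have $\langle h_m-g_m,j_pu_m\rangle\to\eta$. Consequently,

$$\eta\le(\|h\|+\eta)\sup\{\|j_p(u+w)-j_pu\|:\|u\|=1,\ \|w\|\le2C/R\}.$$

The right side tends to zero as $R\to\infty$, which is a contradiction. ■

For inverse strongly accretive operators of order $q<p$, no assumption on the size of the range is needed.

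**Theorem 3.3:** *Assume that $E$ is $q$-uniformly smooth with $q<p$. Let $W$ be a closed convex nonexpansive retract of $E$, and let $B:W\to E$ be inverse strongly accretive of order $q$. Then $B$ is either constant or proper on bounded sets.*

**Proof:** Suppose that $B$ is not proper on bounded sets. As before, we may assume that $Bx_n\to0$, $x_n\rightharpoonup\bar x\in W$ and $\|x_n-\bar x\|\to a>0$.

Let $Q:E\to W$ be a nonexpansive retraction. For small $\gamma>0$, inequality (1) shows that $N=(I-\gamma B)Q$ satisfies

$$\|Nx-Ny\|^q\le\|x-y\|^q-c\|BQx-BQy\|^q\tag{7}$$

with some $c>0$. Since $x_n-Nx_n\to0$, Lemma 3.2 gives $B\bar x=0$ and, for arbitrarily large $R$, a sequence satisfying (5).

Put $w_m=Q(\bar x+y_m)$. Applying (7) to $\bar x+y_m$ and $\bar x$ yields $Bw_m\to0$. It follows from (5) that $w_m-\bar x-y_m\to0$.

For any fixed $x\in W$, we have

$$\langle Bx-Bw_m,j_p(x-w_m)\rangle\ge\alpha\|x-w_m\|^{p-q}\|Bx-Bw_m\|^q.$$

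Let $m\to\infty$. The weak continuity of $j_p$ and (2) give

$$\langle Bx,j_p(x-\bar x)\rangle\ge\alpha R^{p-q}\|Bx\|^q.$$

Since $p>q$ and $R$ is arbitrarily large, $Bx=0$. Thus $B$ is constant. ■

We now apply these results to Algorithm 1 of [1].

**Condition 3.2:** $E$ is $q$-uniformly smooth, $U$ and $V$ are closed and convex, and the following hold.

(i) $A$ is $m$-accretive with domain in $V$, $B:U\to E$ is $\alpha$-inverse strongly accretive, and $T:U\to E$ is a $\kappa$-strict pseudocontraction.

(ii) $\Omega=\mathrm{Fix}(T)\cap(A+B)^{-1}(0)$ is nonempty, and $Q$ is a nonexpansive retraction of $E$ onto $W=U\cap V$.

(iii) The sequences $\{\rho_n\}$, $\{\epsilon_n\}$ and $\{\gamma_n\}$ lie, respectively, in compact subintervals of

$$(0,1),\qquad\big(0,\min\{1,(\kappa q/\nu_q)^{1/(q-1)}\}\big),\qquad\big(0,(\alpha q/\nu_q)^{1/(q-1)}\big).$$

**Algorithm 1.** Start from $x_0,x_1\in W$. Given $\delta_n\ge0$ and errors $e_n\in E$, compute

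$$\begin{cases}s_n=x_n+\delta_n(x_n-x_{n-1}),\\ z_n=\epsilon_nTs_n+(1-\epsilon_n)s_n,\\ w_n=J^A_{\gamma_n}(s_n-\gamma_nBs_n+e_n),\\ x_{n+1}=Q\big((1-\rho_n)w_n+\rho_nz_n\big).\end{cases}$$

We require $s_n\in U$, $\sum\|e_n\|<\infty$ and $\sum\delta_n\|x_n-x_{n-1}\|<\infty$.

**Remark 3.1:** The requirement $s_n\in U$ makes the algorithm well defined. It is automatic if $U=E$ or $\delta_n=0$. The selection rule of [1] gives $\delta_n\|x_n-x_{n-1}\|\le\theta_n$ for a prescribed sequence $\{\theta_n\}$, and only $\theta_n\to0$ is assumed there. We use summability because inequality (5) of [1] replaces $\|x_n-x_{n-1}\|$ by $\|x_n-x^*\|-\|x_{n-1}-x^*\|$, which is in general smaller. Our proofs use no convergence result from [1].

**Theorem 3.4:** *Assume Conditions 3.1 and 3.2, and at least one of the following:*

(a) *the range of $A$ is not meagre;*

(b) *$q<p$ and $T$ is not the identity on $W$;*

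(c) *$q<p$ and $B$ is not constant on $W$.*

*Then the sequence generated by Algorithm 1 converges in norm to a point of $\Omega$.*

**Proof:** *Step 1.* We show that $\|x_n-x^*\|$ converges for every $x^*\in\Omega$. Put $b_n=s_n-\gamma_n(Bs_n-Bx^*)$. By (1), there is $c>0$ such that

$$\begin{aligned}\|z_n-x^*\|^q&\le\|s_n-x^*\|^q-c\|s_n-Ts_n\|^q,\\ \|b_n-x^*\|^q&\le\|s_n-x^*\|^q-c\|Bs_n-Bx^*\|^q.\end{aligned}\tag{8}$$

Since $x^*=J^A_{\gamma_n}(x^*-\gamma_nBx^*)$, we have $\|w_n-x^*\|\le\|b_n-x^*\|+\|e_n\|$. Also $Qx^*=x^*$, so

$$\|x_{n+1}-x^*\|\le\|x_n-x^*\|+\delta_n\|x_n-x_{n-1}\|+\|e_n\|.$$

Thus $\|x_n-x^*\|$ has a limit $r$.

*Step 2.* We show that the residuals vanish. We have $s_n-x_n\to0$ and

$$\|x_{n+1}-x^*\|\le\|(1-\rho_n)(w_n-x^*)+\rho_n(z_n-x^*)\|.$$

Together with Step 1, this forces $\|w_n-x^*\|$, $\|z_n-x^*\|$ and $\|b_n-x^*\|$ to tend to $r$. Uniform convexity gives $w_n-z_n\to0$, and (8) gives $s_n-Ts_n\to0$ and $Bs_n\to Bx^*$. Since $T$ and $B$ are Lipschitz continuous,

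$$x_n-Tx_n\to0,\qquad Bx_n\to Bx^*,\qquad x_n-w_n\to0.\tag{9}$$

Moreover,

$$f_n:=\gamma_n^{-1}(s_n+e_n-w_n)-Bs_n\in Aw_n,\qquad f_n\to-Bx^*.$$

*Step 3.* We prove norm convergence. In case (a), apply Theorem 3.2 to $\{w_n\}$. In case (b), the operator $I-T$ vanishes at $x^*$ and is therefore nonconstant on $W$, so Theorem 3.3 applies to it. In case (c), apply Theorem 3.3 to $B$.

In every case, a subsequence of $\{x_n\}$ converges in norm to some $\bar x\in W$. By (9) and the closedness of the graph of $A$, we have $T\bar x=\bar x$ and $-B\bar x\in A\bar x$. Thus $\bar x\in\Omega$, and Step 1 with $x^*=\bar x$ completes the proof. ■

**Corollary 3.2:** *Let $2<p<\infty$, and let $T:\ell^p\to\ell^p$ be a $\kappa$-strict pseudocontraction of order $2$ with a fixed point. If $0<\lambda<\min\{1,2\kappa/\nu_2\}$, then $x_{n+1}=(1-\lambda)x_n+\lambda Tx_n$ converges in norm to a fixed point.*

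**Proof:** The case $T=I$ is trivial. Otherwise, use Theorem 3.4(b) with $U=V=\ell^p$, $A=B=0$, $\delta_n=0$, $e_n=0$, and constant parameters satisfying $\rho_n\epsilon_n=\lambda$. ■

## 4. Examples

The first example shows that norm convergence can fail in every $\ell^p$ when the hypotheses of Corollary 3.1, or all the alternatives of Theorem 3.4, are dropped. It uses the familiar monotonicity of Hellinger-type distances and relative entropy under Markov kernels.

**Example 4.1:** Let $1<p<\infty$. On $\ell^p(\mathbb Z)$, define

$$(Pu)(i)=\tfrac12\big(u(i-1)+u(i+1)\big),\qquad Nx=(P|x|^p)^{1/p}.$$

We have $\|Nx\|=\|x\|$, and $|Nx-Ny|\le N(x-y)$ by Minkowski's inequality. So $N$ is nonexpansive. A summable solution of $Pu=u$ is zero, and hence $\mathrm{Fix}(N)=\{0\}$.

For probability vectors $u,v$ on $\mathbb Z$ and $0\le x\in\ell^p$, put

$$H(u,x)=\sum_iu(i)\log\frac{x(i)^p}{u(i)}\in[-\infty,\infty),\qquad\Delta(u,v)=\sum_i\frac{(u(i)-v(i))^2}{2(u(i)+v(i))}.$$

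Jensen's inequality and the log-sum inequality give

$$H(u,x)\le\log\|x\|^p,\qquad H(Pu,Nx)\ge H(u,x).\tag{10}$$

For $x,y\ge0$, we also have

$$H\Big(\frac{u+v}2,\frac{x+y}2\Big)\ge\frac{H(u,x)+H(v,y)}2-(p-1)\Delta(u,v).\tag{11}$$

To see this, work at one coordinate. Put $w=(u+v)/2$, $\lambda=u/(2w)$ and $\mu=v/(2w)$, and let $K=\lambda\log2\lambda+\mu\log2\mu$, so that $K\le(\lambda-\mu)^2$. Concavity of the logarithm gives the first relation below, and the second is an identity:

$$p\log\frac{x+y}2\ge\lambda\log x^p+\mu\log y^p-pK,\qquad\log w=\lambda\log u+\mu\log v-K.$$

Subtracting, multiplying by $w$ and summing proves (11).

Let $L=(I+P)/2$, and let $b_0$ be the unit vector at $0$. Put $b_m=L^mb_0$, so that $b_m(i)=4^{-m}\binom{2m}{m+i}$. For $m\ge1$ and $|i|\le m$,

$$\frac{b_{m-1}(i)}{b_m(i)}-1=\frac{m-2i^2}{m(2m-1)},\qquad\sum_ib_m(i)(m-2i^2)^2=m(2m-1).$$

Therefore

$$\sum_{m\ge0}\Delta(b_m,Pb_m)=\sum_{m\ge1}\frac1{m(2m-1)}=\log4.\tag{12}$$

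*(a) The Mann iteration.* Let $x_0=b_0$ and $x_{n+1}=(x_n+Nx_n)/2$. By (10)–(12), $H(b_n,x_n)\ge-(p-1)\log4$. Hence $\|x_n\|^p\ge4^{1-p}$ for all $n$. A norm limit would be a fixed point of $N$, so none exists.

*(b) Algorithm 1.* Take $U=V=\ell^p$, $T=I$, $B=0$ and the $m$-accretive operator $A=I-N$. Let $\gamma_n=1$, $\rho_n=1/2$, and use no inertia or errors. Starting at $b_0$, the iteration is

$$w_n=\tfrac12(x_n+Nw_n),\qquad x_{n+1}=\tfrac12(x_n+w_n).$$

Define probability vectors by the corresponding linear recursion

$$u_0=b_0,\qquad v_n=\tfrac12(u_n+Pv_n),\qquad u_{n+1}=\tfrac12(u_n+v_n).$$

Then $v_n=\sum_m\pi_n(m)b_m$, where $\pi_n$ is the probability distribution with generating function $G((1+G)/2)^n$ and $G(z)=(3-2z)^{-1}$. These functions sum over $n$ to $(1-z)^{-1}$, so $\sum_n\pi_n(m)=1$. Put $D_n=\Delta(v_n,Pv_n)$. The joint convexity of $\Delta$ and (12) give $\sum_nD_n\le\log4$.

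From $u_n=2v_n-Pv_n\ge0$, we obtain $\Delta(u_n,Pv_n)\le6D_n$ and $\Delta(u_n,v_n)\le3D_n$. The number $H(v_n,w_n)$ is finite. Indeed, $v_n$ has a finite first moment, and $0\neq w_n\ge Nw_n/2$ gives $w_n(i)\ge c_n4^{-|i|}$ for some $c_n>0$.

Applying (10) and (11) to the two steps of the iteration now yields

$$\begin{aligned}H(v_n,w_n)&\ge H(u_n,x_n)-12(p-1)D_n,\\ H(u_{n+1},x_{n+1})&\ge H(u_n,x_n)-9(p-1)D_n.\end{aligned}$$

Thus $\|x_n\|^p\ge4^{9(1-p)}$ for all $n$. A norm limit would belong to $A^{-1}(0)=\{0\}$, so Algorithm 1 does not converge in norm.

**Example 4.2:** Let $\Pi$ be the metric projection of $\ell^2$ onto its unit ball. It is nonexpansive with bounded range, but its fixed point set is not compact. The operator $I-\Pi$ is $m$-accretive and onto, but it is not proper on bounded sets. Thus Theorems 3.1 and 3.2 fail for $p=2$. For $p=2$, the mapping $\Pi N$ also has bounded range and reproduces the divergent sequence of Example 4.1(a).

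In $L^p[0,1]$, truncation to $[-1,1]$ is nonexpansive with bounded range and a noncompact fixed point set. So the weak continuity of $j_p$ cannot be omitted from Theorem 3.1.

Finally, a coordinate projection of $\ell^p$ is inverse strongly accretive of order $p$. So Theorem 3.3 fails for $q=p$.

**Example 4.3:** Let $E=\ell^3$, $q=2$ and $\varepsilon=10^{-3}$. We show that the retract hypothesis in Theorem 3.3 is needed, and that properness cannot be strengthened to injectivity.

Let $B'$ denote the derivative of a locally Lipschitz operator $B$ along a line with unit direction $w$. If $\langle B',j_3w\rangle\ge\alpha\|B'\|^2$ almost everywhere on every such line, then integration and the Cauchy–Schwarz inequality show that $B$ is $\alpha$-inverse strongly accretive. This inequality holds with $\alpha=\varepsilon/800$ at any point where, for some $r,s\in[0,1]$,

$$\langle B',j_3w\rangle\ge r\big(\tfrac12s^3+\varepsilon r^3-8\varepsilon r^2s\big),\qquad\|B'\|\le10r(r+s).\tag{13}$$

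This follows from $8r^2s\le r^3/2+304s^3$ and $r(r+s)^2\le4(r^3+s^3)$.

*(a)* On the closed unit ball, let $Bx=|x_1|x_1e_1+\varepsilon x_1^4x$. Then (13) holds with $r=|x_1|$ and $s=|w_1|$. So $B$ is nonconstant and inverse strongly accretive. It vanishes on a hyperplane section of the ball, and hence it is not proper on bounded sets.

*(b)* Fix $a\in\ell^3$ with $a_i>0$ and $\|a\|=1$. On the whole space, put

$$\varphi(x)_i=\mathrm{sgn}(x_i)(|x_i|-a_i)_+,\qquad r=\min\{\|\varphi(x)\|,1\},\qquad Bx=r\varphi(x)+\varepsilon r^4x.$$

At almost every point of a line, $\varphi'=v$, where $v$ is the restriction of $w$ to the support of $\varphi(x)$. Where $r=0$, we have $B'=0$ almost everywhere. Where $r=1$, we have $B'=v+\varepsilon w$ almost everywhere. The required inequality is clear in both cases.

If $0<r<1$, put $e=\varphi(x)/r$ and $s=\|v\|$. Then $\|x\|\le2$, $r'=\langle v,j_3e\rangle$, and

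$$B'=r(v+r'e)+\varepsilon r^4w+4\varepsilon r^3r'x.$$

For unit vectors $y,z$, the scalar inequality $\sigma\tau|\sigma-\tau|\le(\sigma^3+\tau^3)/4$, valid for $\sigma,\tau\ge0$, gives $|\langle y,j_3z\rangle-\langle z,j_3y\rangle|\le1/2$. Hence $\langle y,j_3z\rangle\langle z,j_3y\rangle\ge-1/16$. It follows that

$$\langle v+r'e,j_3w\rangle=s^3+\langle v,j_3e\rangle\langle e,j_3v\rangle\ge\tfrac{15}{16}s^3,$$

so (13) holds. Thus $T=I-B$ is a strict pseudocontraction of $\ell^3$ whose fixed point set is the infinite-dimensional cube $\{x:|x_i|\le a_i\text{ for all }i\}$. Corollary 3.2 gives norm convergence for this mapping, although its fixed point is far from unique.

## 5. Conclusions

In spaces of class $\mathcal W_p$ with $p\neq2$, weakly null perturbations that are almost preserved by a nonexpansive mapping can be combined into arbitrarily large ones. This yields compactness for nonexpansive mappings that shrink a ball and for $m$-accretive operators with nonmeagre range. When the space is $q$-uniformly smooth with $q<p$, it also yields compactness for nonconstant inverse strongly accretive operators on nonexpansive retracts.

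In $\ell^p$ with $p>2$, the basic algorithm of [1] with summable inertial terms therefore converges in norm, except possibly when $T$ is the identity and $B$ is constant on the common domain and $A$ has meagre range. Example 4.1 shows that this exception is real. We have not determined which other spaces with Opial's condition have these properties.
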